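\documentclass[a4paper,10pt,twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\DeclareMathOperator{\supp}{supp}

\title{\LARGE\bf A Short Proof of the Value Function Estimate for Lipschitz Control Problems with Unknown Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pesare, Palladino and Falcone compared the value functions of two finite horizon control problems whose costs are averaged over a compact set of dynamics. They bounded the difference by a constant times the 1-Wasserstein distance between the averaging measures, assuming that the costs are Lipschitz in the state and that one of the measures is supported on equi-Lipschitz dynamics. We give a shorter proof under the same assumptions. It rests on one integration by parts, and it invokes neither Gronwall's lemma nor the existence of optimal couplings. An example shows that the resulting constant is the best one depending only on the horizon and the Lipschitz constants.
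\end{abstract}

\section{Introduction}

Many model-based Reinforcement Learning (RL) algorithms, such as PILCO \cite{PILCO}, describe an unknown system by a probability measure $\pi$ on a set of candidate dynamics and then minimize the expected cost. In the language of control theory this is a problem with averaged cost \cite{MP,BK}. Its value function $V_\pi$ is useful only if errors in $\pi$ have a controlled effect on it.

Pesare, Palladino and Falcone \cite[Theorem~III.1]{PPF} proved such a stability property for nonlinear systems. Informally, \emph{on a finite horizon, with Lipschitz costs and equi-Lipschitz reference dynamics, the error in $V_\pi$ is at most proportional to the Wasserstein error in $\pi$}. Their proof has three steps. Trajectories are compared by Gronwall's lemma. The running and terminal costs are then bounded separately and integrated against an optimal coupling, whose existence is taken from \cite[Theorem~4.1]{Villani}. Finally, the values are compared through $\varepsilon$-optimal controls. The linear quadratic analogue \cite[Theorem~5.1]{LQR} follows the same plan. Later work treats related approximation questions for ensembles and sample averages \cite{Scagliotti,MM,AMS}, but we know of no shorter proof of this theorem in the literature.

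The purpose of this paper is to prove the theorem by a single computation. We never solve for the distance between two trajectories. Instead we multiply the differential inequality it satisfies by a scalar weight, chosen so that integration by parts returns the running and terminal cost errors together. It then remains to integrate against an arbitrary coupling and take infima. The original proof is already elementary, so the gain is one of economy: its two external theorems and its intermediate estimates are no longer needed, and the constant comes out optimal.

The ingredients are classical. The differential inequality is the one behind the ``fundamental lemma'' of ODE theory \cite[Section~I.10]{HNW}. The weight is an integrating factor, as in the usual proof of Gronwall's lemma, here adapted to the cost. It is a scalar version of the adjoint state used to estimate errors in functionals of ODE solutions \cite{CP}; see also \cite{CH} for the effect of model errors on such functionals. Deducing the stability of an optimal value from a bound on the integrands is standard in stochastic programming \cite{RR}. Our contribution is to combine these devices into a short proof and to identify the best constant.

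Section~\ref{sec:problem} recalls the setting and Section~\ref{sec:results} contains the proof. Section~\ref{sec:tests} works out two examples, and Section~\ref{sec:conclusions} concludes.

\section{Problem formulation}\label{sec:problem}

We keep the setting of \cite{PPF}. Fix $T>0$ and a nonempty closed set $U\subset\R^m$. We write $|\cdot|$ for the Euclidean norm and $\norm{\cdot}_\infty$ for the supremum norm over the whole domain of a function. Let $X$ be a set of continuous maps $\R^n\times U\to\R^n$ which is a compact metric space for the distance $\norm{g-f}_\infty$. For Borel probability measures $\pi,\pi'$ on $X$, set
\begin{equation}\label{eq:W1}
W_1(\pi,\pi')\coloneqq\inf_{\gamma\in\Gamma(\pi,\pi')}
\int_{X\times X}\norm{g-f}_\infty\,d\gamma(g,f).
\end{equation}
Here $\Gamma(\pi,\pi')$ is the set of \emph{couplings}, that is, of probability measures with first marginal $\pi$ and second marginal $\pi'$.

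\subsection{Problem A: control of a known system}

Let $(s,x_0)\in[0,T]\times\R^n$, and let $\mathcal U_s$ be the set of measurable controls $u\colon[s,T]\to U$. Given $g\in X$ and $u\in\mathcal U_s$, the trajectory $x^g$ is an absolutely continuous solution on $[s,T]$ of
\begin{equation}\label{eq:ode}
\dot x^g(t)=g(x^g(t),u(t))\ \text{ a.e.},\qquad x^g(s)=x_0 .
\end{equation}
With running cost $\ell$ and terminal cost $h$, its cost is
\[
J^g[u]\coloneqq\int_s^T\ell(x^g(t),u(t))\,dt+h(x^g(T)),
\]
where we omit $(s,x_0)$ from the notation. If the true dynamics $f\in X$ is known, the value function is
\[
V(s,x_0)\coloneqq\inf_{u\in\mathcal U_s}J^f[u].
\]

\subsection{Problem B: control of an uncertain system}

If only a probability measure $\pi$ on $X$ is available, one control must serve all the dynamics. The cost and the value function become
\[
J_\pi[u]\coloneqq\int_X J^g[u]\,d\pi(g),\qquad
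V_\pi(s,x_0)\coloneqq\inf_{u\in\mathcal U_s}J_\pi[u].
\]
Problem A is the case $\pi=\delta_f$.

\begin{remark}\label{rmk:defined}
As in \cite{PPF}, posing these problems presupposes that the trajectories and integrals above exist. If \eqref{eq:ode} has several solutions, any choice for which the integrals exist is allowed. Infinite costs or values are also allowed, provided that $|a-b|\le c$ is read as the pair of inequalities $a\le b+c$ and $b\le a+c$. The proof below is unchanged under this reading, since all its error terms are finite.
\end{remark}

We address two questions:
\begin{enumerate}[label=(\Alph*)]
\item What is needed to bound $V_\pi-V_{\pi'}$ by a multiple of $W_1(\pi,\pi')$?
\item What is the smallest possible multiple?
\end{enumerate}

\section{Main Results}\label{sec:results}

The following is \cite[Theorem~III.1]{PPF} with an explicit constant. As there, no Lipschitz condition is placed on the support of $\pi^N$.

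\begin{theorem}\label{thm:main}
Let $\pi^N$ and $\pi^\infty$ be the measures of two Problems B. Suppose that there are constants $L_f>0$ and $L_\ell,L_h\ge0$ such that, for all $x,y\in\R^n$ and $v\in U$,
\begin{enumerate}[label=(H\arabic*),leftmargin=*]
\item $|f(x,v)-f(y,v)|\le L_f|x-y|$ for every $f\in\supp(\pi^\infty)$;
\item $|\ell(x,v)-\ell(y,v)|\le L_\ell|x-y|$ and\\ $|h(x)-h(y)|\le L_h|x-y|$.
\end{enumerate}
Then
\begin{equation}\label{eq:main}
\norm{V_{\pi^N}-V_{\pi^\infty}}_\infty\le C\,W_1(\pi^N,\pi^\infty),
\end{equation}
where
\begin{equation}\label{eq:C}
C\coloneqq L_h\,\frac{e^{L_fT}-1}{L_f}
+L_\ell\,\frac{e^{L_fT}-1-L_fT}{L_f^2}.
\end{equation}
\end{theorem}

\begin{proof}
The weight
\begin{equation}\label{eq:p}
p(t)\coloneqq L_h\,e^{L_f(T-t)}+L_\ell\,\frac{e^{L_f(T-t)}-1}{L_f}
\end{equation}
is nonnegative on $[0,T]$ and satisfies
\[
-\dot p=L_fp+L_\ell,\qquad p(T)=L_h,\qquad \int_0^Tp\,dt=C.
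\]
Fix $(s,x_0)$, $u\in\mathcal U_s$, $g\in X$ and $f\in\supp(\pi^\infty)$. The function $r\coloneqq|x^g-x^f|$ is absolutely continuous and $r(s)=0$. By the triangle inequality and (H1), almost everywhere
\begin{equation}\label{eq:r}
\dot r\le|\dot x^g-\dot x^f|\le|(g-f)(x^g,u)|+L_f\,r .
\end{equation}
Using in turn (H2), integration by parts and \eqref{eq:r}, we get
\begin{equation}\label{eq:key}
\begin{aligned}
\bigl|J^g[u]-J^f[u]\bigr|
&\le L_h\,r(T)+\int_s^TL_\ell\,r\,dt\\
&=\int_s^Tp\,(\dot r-L_f\,r)\,dt\le C\norm{g-f}_\infty .
\end{aligned}
\end{equation}
Every $\gamma\in\Gamma(\pi^N,\pi^\infty)$ is concentrated on $X\times\supp(\pi^\infty)$, so integrating \eqref{eq:key} gives
\[
J_{\pi^N}[u]\le J_{\pi^\infty}[u]+C\int_{X\times X}\norm{g-f}_\infty\,d\gamma ,
\]
and the same with the two costs exchanged. Taking the infimum over $u$ and $\gamma$ in both inequalities proves \eqref{eq:main}.
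\end{proof}

This answers question (A). Choosing $\pi^\infty=\delta_f$, we recover the convergence result \cite[Corollary~III.2]{PPF}.

\begin{corollary}\label{cor:conv}
Let the true dynamics $f\in X$ be Lipschitz in the state, uniformly in the control, and let (H2) hold. If $W_1(\pi^N,\delta_f)\to0$, then $V_{\pi^N}\to V$ uniformly on $[0,T]\times\R^n$.
\end{corollary}

\subsection{A special case: finitely many candidate dynamics}

Let $\pi=\sum_{i=1}^M\alpha_i\delta_{f_i}$ be a probability measure on continuous dynamics $f_1,\dots,f_M$, of which $f_1$ is the true one. Inequality \eqref{eq:r} involves $g-f$ only along the trajectory $x^g$. We may therefore allow the distances $\norm{f_i-f_1}_\infty$ to be infinite here.

\begin{corollary}\label{cor:finite}
Let $f_1$ be $L_f$-Lipschitz in the state, uniformly in the control, and let (H2) hold. Fix $(s,x_0)$, take $p$ from \eqref{eq:p}, and suppose that the numbers
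\[
D_i\coloneqq\sup_{u\in\mathcal U_s}\int_s^Tp(t)\,
\bigl|(f_i-f_1)(x^{f_i}(t),u(t))\bigr|\,dt
\]
are finite. Then
\[
|V_\pi(s,x_0)-V(s,x_0)|\le\sum_{i=1}^M\alpha_iD_i .
\]
\end{corollary}

\begin{proof}
For $g=f_i$ and $f=f_1$, the last integral in \eqref{eq:key} is at most $D_i$ by \eqref{eq:r}. Average with the weights $\alpha_i$ and take the infimum over $u$ as before.
\end{proof}

When the distances are finite we have $D_i\le C\norm{f_i-f_1}_\infty$, which gives \cite[Corollary~III.3]{PPF}.

\section{Analytical Tests}\label{sec:tests}

The two examples below play no part in the proof of Theorem~\ref{thm:main}. The first answers question (B), and the second revisits an experiment of \cite{PPF}.

\subsection{Test 1}

Let $L_f,T>0$ and $L_\ell,L_h\ge0$ be arbitrary. Take $n=1$, $U=\{0\}$, $\ell(x,u)=L_\ell x$ and $h(x)=L_hx$. With $R\coloneqq(e^{L_fT}-1)/L_f$, let $X=\{f,g\}$, where
\[
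f(x,u)=L_f\min\{|x|,R\},\qquad g=f+1 .
\]
Both maps are bounded and $L_f$-Lipschitz, and $\norm{g-f}_\infty=1$. The trajectories from $(s,x_0)=(0,0)$ are
\[
x^f(t)=0,\qquad x^g(t)=\frac{e^{L_ft}-1}{L_f}\in[0,R],
\]
and their costs are $0$ and $C$. For $\pi^\infty=\delta_f$ and $\pi^N=(1-2^{-N})\delta_f+2^{-N}\delta_g$, it follows that
\[
V_{\pi^N}(0,0)-V_{\pi^\infty}(0,0)=2^{-N}C=C\,W_1(\pi^N,\pi^\infty).
\]
Thus, for every choice of $(L_f,L_\ell,L_h,T)$, no smaller number can replace $C$ in Theorem~\ref{thm:main}.

\begin{remark}
Estimates (8) and (9) of \cite{PPF} lead to the constant
\[
L_h\,Te^{L_fT}+L_\ell\int_0^Tte^{L_ft}\,dt .
\]
It is at least $C$, because $(e^{L_ft}-1)/L_f\le te^{L_ft}$. In formula (10) of the arXiv version, the first term is printed without the factor $T$. That factor is needed: for $L_\ell=0$, $L_h=1$, $L_f=1/2$ and $T=2$, the printed constant is $e$, whereas $C=2(e-1)>e$. The misprint does not affect the theorem of \cite{PPF}, whose statement leaves the constant unspecified.
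\end{remark}

\subsection{Test 2}

The first experiment in \cite[Section~IV]{PPF} has $n=1$, $U=[-1,1]$, $\ell(x,u)=u^2$, $h(x)=-x$ and
\[
f_i(x,u)=\lambda_ix+\sin x+u,\qquad
(\lambda_i)=\bigl(0,1,-1,\tfrac12,-\tfrac12\bigr).
\]
The measure $\pi^N$ gives mass $2^{-N-2}$ to each of $f_2,\dots,f_5$, and the remaining mass to $f_1$. Since $\norm{f_i-f_1}_\infty=\infty$ for $i\ge2$, Theorem~\ref{thm:main} does not apply directly. We use Corollary~\ref{cor:finite} with $L_f=L_h=1$ and $L_\ell=0$, so that $p(t)=e^{T-t}$.

Every trajectory satisfies $|\dot x|\le|x|+2$. Hence $e^{-t}(|x(t)|+2)$ is nonincreasing, and $|x(t)|\le(|x_0|+2)e^t$. This gives $D_i\le|\lambda_i|\,Te^T(|x_0|+2)$, and therefore
\[
|V_{\pi^N}(s,x_0)-V(s,x_0)|\le\tfrac34\,Te^T\,(|x_0|+2)\,2^{-N}.
\]
On bounded sets of initial states, this bound has the rate observed numerically in \cite[Table~I]{PPF}.

\section{Conclusions}\label{sec:conclusions}

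Under the Lipschitz assumptions (H1) and (H2), the Wasserstein estimate of \cite{PPF} follows from one integration by parts against the solution of a scalar adjoint equation. The integral of that solution is the best constant for this class of problems. The same computation measures the model error only along trajectories, which lets it cover finite families such as that of Test~2.

Our results concern value functions and open-loop controls. We have not addressed the convergence of optimal controls, which is established in \cite{LQR} for linear quadratic problems.

\end{document}
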